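# Optimal Travel in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a decision-maker must travel to achieve low regret in a Gaussian process bandit. The mean reward on $[0,1]^d$ is drawn from a Matérn prior of smoothness $\nu>0$. For $d\ge2$ and horizon $T$, we develop a block allocation algorithm with Bayesian regret $O(\sqrt T)$. Its travel is $O((\log T)^{\frac{d-1}{2\nu}})$ in expectation and $O((\log T)^{\frac{d-1}{2\nu}+\frac{d-1}{d}})$ on every run. We show that no policy with polynomially sublinear regret improves either order. More generally, we find the tradeoff between regret and every moment of the travel, up to constant factors. Earlier travel guarantees for these kernels were polynomial in $T$. For $d=1$, bounded travel suffices. We also find the lowest speed at which regret $O(\sqrt T)$ remains attainable.

## I. Introduction

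A survey boat is looking for the richest water in a lake. After a few passes the crew has found a good spot, and they know that nearby locations tend to be alike. A better spot might still lie between two of their tracks. Closer tracks would reveal it, but they cost fuel. How much fuel will the search use on average? How large must the tank be if the boat cannot refuel?

Such searches are commonly modeled as Gaussian process bandits. Srinivas *et al.* [2] bounded the regret in terms of information gain. Scarlett [3] obtained regret $\sqrt T$ up to logarithms for smooth priors in one dimension. Wang *et al.* [4] did so for Brownian motion, and Iwazaki [5] did so, with high probability, for sufficiently smooth Matérn priors in any dimension. See [6] for recent progress. These models do not charge for movement.

For finitely many arms, Agrawal *et al.* [7] controlled switching costs by allocating samples in blocks. Reverdy, Srivastava and Leonard [1] combined blocks with upper credible limits (UCL) and obtained logarithmic regret with $O(\log\log T)$ expected transitions. They also modeled human search on a grid using the spatial prior covariance $\sigma_0^2\exp(-|x-x'|/\lambda)$. Their transition bounds assume uncorrelated priors and grow with the number of arms. Guha and Munagala [8], Koren *et al.* [9], and Simchi-Levi and Xu [10] studied movement costs for independent Bayesian arms, adversarial rewards, and hard budgets, respectively.

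For Gaussian process bandits, Folch *et al.* [11] proposed a path-planning heuristic, and Ramesh *et al.* [12] treated an episodic contextual problem. Calandriello *et al.* [13] bounded the number of switches through the information gain, which is polynomial in $T$ for Matérn kernels. The closest work is that of Chen and Al Kontar [14], who posed regret and travel as two separate objectives. By routing each batch of a batched algorithm along a short tour, they obtained travel $O(T^{1-1/d}\log\log T)$. Their regret analysis is frequentist, but the travel bound is geometric and applies under any reward model. To our knowledge, the order of travel that low regret requires has remained open.

We settle this question for Matérn priors. We take from [1] the idea of committing to long blocks chosen by credible limits, and we let each block be a sweep through space. Write
$$\alpha=\frac{d-1}{2\nu}.$$
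There are three contributions, the first two for $d\ge2$.

First, we show that a policy with average regret at most $e^{-\Lambda}$ has travel whose $L^q$ norm is at least of order
$$\Lambda^{\alpha}\min\{q,\Lambda\}^{1-1/d},\qquad 1\le q\le\infty .$$

Second, we develop the *sweep UCL algorithm*, which attains this order for all $q$ at once, down to cumulative regret of order $\sqrt T$. For the planar exponential prior of [1], the optimal travel is $\Theta(\log T)$ on average and $\Theta((\log T)^{3/2})$ under a hard budget. We prove the regret bound because it must hold for the same algorithm; our claim of novelty concerns travel.

Third, we treat the interval, transition costs proportional to distance, and speed limits.

Section II describes the problem, and Section III collects the properties of the prior that we use. Section IV gives the lower bound. Section V presents and analyzes the algorithm, and Section VI treats transition costs and speed limits. We conclude in Section VII. The main proofs are in the Appendix.

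## II. A review of Gaussian process bandits with travel

### A. The spatial bandit task

Let $\mathcal X=[0,1]^d$. The mean reward $f$ is a centered stationary Gaussian field on $\mathbb R^d$ with continuous paths. Its spectral density $\varrho$ is known and satisfies
$$c(1+|\omega|^2)^{-\nu-d/2}\le\varrho(\omega)\le C(1+|\omega|^2)^{-\nu-d/2}.\tag{1}$$
This covers every Matérn kernel of smoothness $\nu$. The exponential kernel has $\nu=1/2$.

At time $t$, a possibly randomized policy chooses $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $f^*=\max_{\mathcal X}f$, $\Delta(x)=f^*-f(x)$, and $\|f\|_{\mathcal X}=\max_{\mathcal X}|f|$. The *regret* and the *travel* are
$$R_T=\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad D_T=\sum_{t=1}^{T-1}|x_{t+1}-x_t| .$$
Expectations include the draw of $f$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Thus $\|D_T\|_1$ is the mean travel, and $\|D_T\|_\infty$ is the smallest hard budget that the policy respects.

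Positive constants $c,C$ may change from line to line. They depend only on $d$, $\sigma$ and the prior. A *level-$k$ cube* is one of the $2^{dk}$ closed dyadic subcubes of $\mathcal X$ with side $2^{-k}$.

### B. Standard facts

Given a history with posterior mean $\mu$, the residual $f-\mu$ is centered Gaussian. Its law is the same as if the realized sampling locations had been fixed in advance. Let $\mathcal H$ be the reproducing kernel Hilbert space of $f$. By (1), its norm is equivalent to that of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. We also use the following results; see [15] for the first three.

**(F1) Cameron–Martin.** For $h\in\mathcal H$, the law of $f+h$ has a density with respect to the law of $f$. The second moment of this density is $\exp(\|h\|_{\mathcal H}^2)$.

**(F2) Gaussian concentration.** If a continuous centered Gaussian process $G$ on a compact set has $\mathbb E\sup|G|\le\varepsilon$, then $\mathbb P(\sup|G|>\varepsilon+u)\le\exp(-u^2/(\pi\varepsilon^2))$ for $u\ge0$. This form uses $\operatorname{Var}G(x)\le\pi\varepsilon^2/2$.

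**(F3) Dudley's bound.** Suppose a continuous centered Gaussian process on $\mathcal X$ has $G(0)=0$ and $\mathbb E|G(x)-G(x')|^2\le\varepsilon^2|x-x'|^{2\gamma}$ for some $\gamma>0$. Then $\mathbb E\sup|G|\le C_{d,\gamma}\,\varepsilon$.

**(F4) Small balls.** For $0<\delta\le1$, $\mathbb P(\|f\|_{\mathcal X}\le\delta)\ge\exp(-C_0\delta^{-d/\nu})$. This is proved in [16] for the standard Matérn field. It extends to (1) by Anderson's inequality.

**(F5) Short tours [17].** Any $n$ points in a cube of side $r$ lie on a closed tour of length at most $Crn^{1-1/d}$.

## III. Features of the reward landscape

Three features of the prior govern travel: narrow peaks can occur anywhere, a few locations suffice to learn a small cube, and few cubes are nearly optimal.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. For a cube $Q=z+[0,r]^d$, put $\psi_Q(x)=\psi((x-z)/r)$.

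**Lemma 1 (*Local perturbations*).** There is a constant $a>0$ with the following property. For any finite family of cubes of a common side $r\le1$ such that the $\psi_Q$ have disjoint supports:

1. $\|ar^\nu\sum_Qc_Q\psi_Q\|_{\mathcal H}^2\le\sum_Qc_Q^2$ for all real $c_Q$;
2. $f$ has the law of $g+ar^\nu\sum_Q\xi_Q\psi_Q$, where $g$ is a continuous Gaussian field and the $\xi_Q$ are independent standard Gaussians, independent of $g$.

*Proof.* See Appendix A. ∎

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil\nu\rceil$ in each coordinate, and let $p=\dim\mathcal P$. For a nonempty compact set $S$, take a basis $v_1,\dots,v_n$ of the restrictions of $\mathcal P$ to $S$, so that $n\le p$. The *nodes* of $S$ are points $z_1,\dots,z_n\in S$ maximizing $|\det(v_i(z_l))|$, with ties broken lexicographically. By Cramer's rule there are $u_i\in\mathcal P$ such that
$$v(x)=\sum_iu_i(x)v(z_i)\quad\text{and}\quad|u_i(x)|\le1\qquad(v\in\mathcal P,\ x\in S).\tag{2}$$
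This is the barycentric spanner of Awerbuch and Kleinberg [18].

**Lemma 2 (*Local credible limits*).** Let $S$ be a nonempty compact subset of a cube of side $r\le1$, both chosen from past observations. Suppose each node of $S$ is then sampled $\lceil r^{-2\nu}\rceil$ times. Let $\mathcal F$ be the history at any later finite stopping time, with posterior mean $\mu$. There is a constant $C_1$ such that, for $w\ge2C_1r^\nu$,
$$\mathbb E\Big[\big(\sup_S|f-\mu|-w\big)^+\,\Big|\,\mathcal F\Big]\le2w\exp\Big(-\frac{w^2}{4\pi C_1^2r^{2\nu}}\Big).$$

*Proof.* See Appendix A. ∎

Let $N_k$ be the number of level-$k$ cubes containing a point with $\Delta(x)\le2^{-\nu k}$. Grill *et al.* [19] bounded the mean of a similar count for Brownian motion. To control all moments of the travel, we need its tail.

**Theorem 3 (*Number of nearly optimal cubes*).** For all $k\ge0$ and $M>0$,
$$\mathbb P(N_k>M)\le Ce^{-c_0M},$$
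where $c_0>0$ and $C$ do not depend on $k$.

*Proof.* See Appendix B. ∎

## IV. Bound on optimal travel

**Theorem 4 (*Travel required for low regret*).** Let $d\ge2$. There are constants $c,\Lambda_0>0$ such that every policy with $R_T\le Te^{-\Lambda}$ and $\Lambda\ge\Lambda_0$ satisfies
$$\|D_T\|_q\ge c\,\Lambda^\alpha\min\{q,\Lambda\}^{1-1/d}\qquad\text{for all }q\in[1,\infty].$$

*Proof.* See Appendix C. ∎

The exponents arise as follows. A path of length $L$ misses many cubes of side $r\approx L^{-1/(d-1)}$. The prior hides a peak of unit height in such a cube with probability about $\exp(-r^{-2\nu})$. This forces $L\gtrsim\Lambda^\alpha$.

With probability about $e^{-q}$, the whole landscape is flat to within $\delta=q^{-\nu/d}$. A peak of height $\delta$ then matters, and it has probability about $\exp(-\delta^2r^{-2\nu})$. On these rare landscapes the policy must travel $q^{1-1/d}$ times farther.

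Hidden peaks are a standard device in frequentist lower bounds [20]. Here they are weighted by their prior probability.

## V. The sweep UCL algorithm

### A. The algorithm

The algorithm has an integer depth parameter $K\ge2$. It divides time into *frames*. In each frame it makes one sweep through the remaining candidate locations and takes a block of samples at each stop. Pseudocode is in Appendix G.

Put $k_*=(\log_2K)/d$ and $\eta=\min\{1,\nu\}/(2d+4\nu)$. Define levels $0=k_0<\dots<k_J=K$ by $k_j=k_{j-1}+\ell_j$, where
$$\ell_j=\max\big\{1,\ \lfloor\eta\min\{k_{j-1}-k_*,\ K-k_{j-1}\}\rfloor\big\}.\tag{3}$$
The short early steps limit travel, and the short late steps limit regret. The long steps between them keep the number of frames small. Let
$$s_j=2^{-\nu k_j},\qquad w_j=s_j/5,\qquad b_j=K-k_j+1 .$$
Fix $A\ge1$ with $e^{-c_0A}\le2^{-2\nu}$, and a large constant $B\ge1$, specified in Appendix D. Let $h_j$ be the least integer with $2^{2\nu h_j}\ge Bb_{j-1}$.

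Start from $S_0=\mathcal X$. Frame $j$ has three steps.

1. **Sweep.** For each level-$(k_j+h_j)$ cube $Q$ meeting $S_{j-1}$, compute the nodes of $S_{j-1}\cap Q$. Visit all these nodes along a shortest path, sampling each $\lceil2^{2\nu(k_j+h_j)}\rceil$ times in a row.
2. **Update.** Let $\mu_j$ be the posterior mean. Keep the points whose upper credible limit reaches the best lower credible limit:
$$S_j=\Big\{x\in S_{j-1}:\ \mu_j(x)+w_j\ge\max_{S_{j-1}}\mu_j-w_j\Big\}.$$
3. **Test.** Let $Y_j$ be the number of level-$k_j$ cubes meeting $S_j$. If $j=J$ or $Y_j>Ab_j$, move to a point of $S_j$ and stay there forever.

Each $S_j$ is compact and nonempty. The procedure is defined for all time, and we write $D_\infty$ for its total travel.

Several ingredients are familiar. They are elimination on refining grids [3], [21], local polynomial designs [22], batches that skip scales [23], confidence levels that relax near the final scale [24], and routing batches along tours [14].

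### B. Regret and travel analysis

**Theorem 5 (*Performance of the sweep UCL algorithm*).** For $d\ge2$ and $K\ge2$:

1. the number of frames satisfies $J\le C\log K$;
2. for every $T$, the regret satisfies $R_T\le C(2^{\nu K}+T2^{-\nu K})$;
3. for every $q\in[1,\infty]$, the travel satisfies $\|D_\infty\|_q\le CK^\alpha\min\{q,K\}^{1-1/d}$.

*Proof.* See Appendix D. ∎

**Corollary 6 (*The tradeoff between regret and travel*).** Let $d\ge2$.

1. There is a constant $\Lambda_1$ such that, uniformly in $q\in[1,\infty]$ and $\Lambda_1\le\Lambda\le\frac12\log T-\Lambda_1$,
$$\inf\big\{\|D_T\|_q:\ R_T\le Te^{-\Lambda}\big\}\asymp\Lambda^\alpha\min\{q,\Lambda\}^{1-1/d}.$$
2. With $K=\max\{2,\lceil(\log_2T)/(2\nu)\rceil\}$, the algorithm has regret $O(\sqrt T)$. Its travel is $O((\log T)^\alpha)$ in expectation and $O((\log T)^{\alpha+1-1/d})$ on every run. No policy with regret $O(T^{1-\gamma})$, for a fixed $\gamma>0$, improves either order of travel.

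*Proof.* The lower bounds follow from Theorem 4. For the first upper bound, let $C$ be the constant in Theorem 5(2) and take the least $K\ge2$ with $C2^{-\nu K}\le e^{-\Lambda}/2$. If $\Lambda_1$ is large, then $K\le C'\Lambda$ and $C2^{\nu K}\le C'e^\Lambda\le Te^{-\Lambda}/2$. The remaining bounds follow by substitution in Theorem 5. ∎

### C. The algorithm on an interval

For $d=1$, one pass covers the domain at any resolution. We make two changes. We replace (3) by $\ell_j=\max\{1,\lfloor\eta(K-k_{j-1})\rfloor\}$. In the test, we also stop if $k_j\ge3K/4$ and $\operatorname{diam}S_j>1/K$.

**Theorem 7 (*Bounded travel on an interval*).** For $d=1$, the modified algorithm has $R_T\le C(2^{\nu K}+T2^{-\nu K})$, and $D_\infty\le C$ on every run.

*Proof.* See Appendix E. ∎

## VI. Gaussian process bandits with transition costs and speed limits

We now consider continuum counterparts of the transition cost and graphical problems of [1]. Let $V_T(\kappa)$ be the infimum of $R_T+\kappa\,\mathbb ED_T$ over all policies. Let $W_T(\kappa)$ be the infimum of $R_T$ over policies with $|x_{t+1}-x_t|\le1/\kappa$ for all $t$. In the second problem, the decision-maker incurs regret while in transit.

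**Theorem 8 (*Transition costs and speed limits*).** Let $d\ge2$. There is a constant $C_2$ such that, for $1\le\kappa\le T/C_2$, both $V_T(\kappa)$ and $W_T(\kappa)$ lie between
$$c\,\kappa\big(\log(T/\kappa)\big)^\alpha\qquad\text{and}\qquad C\sqrt T+C\,\kappa\big(\log(T/\kappa)\big)^\alpha .$$

*Proof.* See Appendix F. ∎

**Remark 9 (*Critical speed*).** The function $W_T$ is nondecreasing. Hence regret $O(\sqrt T)$ is attainable at speed $v_T$ if and only if $v_T=\Omega\big((\log T)^\alpha/\sqrt T\big)$. □

## VII. Conclusions

We determined the order of travel needed for low regret under a Matérn prior. It is a power of $\log T$ set by the dimension and the smoothness. For $d\ge2$, a hard budget must exceed the mean travel by a factor of order $(\log T)^{1-1/d}$, because it must also cover unusually flat landscapes. One block allocation algorithm is optimal for both criteria and for every moment between them.

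Several questions remain. Our constants are not sharp, and we have not tracked their dependence on $d$. The algorithm uses the prior, and the choice of $K$ uses the horizon. The bounds are unchanged in order if shortest paths are approximated within a constant factor, but we have not analyzed the cost of computing the nodes.

## Appendix

### A. Proof of the local properties of the prior

*Proof of Lemma 1.* Let $u=\sum_Qc_Q\psi_Q$ and $s=\nu+d/2$, and fix an integer $m>s$. The supports are disjoint, so $\|u\|_{L^2}^2\le Cr^d\sum c_Q^2$ and $\|u\|_{H^m}^2\le Cr^{d-2m}\sum c_Q^2$. Hölder's inequality in the Fourier domain gives
$$\|u\|_{H^s}^2\le\|u\|_{L^2}^{2(1-s/m)}\|u\|_{H^m}^{2s/m}\le Cr^{-2\nu}\sum_Qc_Q^2 .$$
This proves the first statement for small enough $a$.

Put $\phi_Q=ar^\nu\psi_Q$. The map $(c_Q)\mapsto\sum c_Q\phi_Q$ is a contraction into $\mathcal H$, and so its adjoint is a contraction. That is, $\sum_Q\langle v,\phi_Q\rangle_{\mathcal H}^2\le\|v\|_{\mathcal H}^2$ for all $v\in\mathcal H$. Taking $v$ to be a finite combination of kernel functions shows that
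$$\operatorname{Cov}(f(x),f(x'))-\sum_Q\phi_Q(x)\phi_Q(x')$$
is positive semidefinite. Let $g$ be centered Gaussian with this covariance, independent of the $\xi_Q$. Then $g+\sum\xi_Q\phi_Q$ has the law of $f$. Since $f$ is continuous, $g$ has a continuous version. ∎

*Proof of Lemma 2.* We first show that, for a fixed cube $Q=z+[0,r]^d$,
$$\mathbb E\inf_{v\in\mathcal P}\sup_Q|f-v|\le Cr^\nu .\tag{4}$$
Let $m=\lceil\nu\rceil$ and $\gamma=\min\{1,\nu\}/2$. Let $I$ be tensor Lagrange interpolation on the grid $\{0,1/m,\dots,1\}^d$. For $\zeta\in\mathbb R^d$, let $E_\zeta$ be the error of $I$ on the function $x\mapsto e^{i\zeta\cdot x}$. For $x,x'\in[0,1]^d$,
$$|E_\zeta(x)-E_\zeta(x')|\le C|x-x'|^\gamma\min\{|\zeta|^{m+1},|\zeta|^\gamma\}.$$
For $|\zeta|\le1$, this holds because $I$ reproduces the Taylor polynomial of degree $m$, while the remainder and its gradient are $O(|\zeta|^{m+1})$. For $|\zeta|>1$, the exponential changes by at most $2|\zeta|^\gamma|x-x'|^\gamma$, and its interpolant is $C$-Lipschitz.

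Let $G$ be the error of $I$ on $x\mapsto f(z+rx)$. Then $G(0)=0$, and (1) gives
$$\mathbb E|G(x)-G(x')|^2\le C|x-x'|^{2\gamma}\int\frac{\min\{|r\omega|^{2m+2},|r\omega|^{2\gamma}\}}{|\omega|^{2\nu+d}}\,d\omega\le Cr^{2\nu}|x-x'|^{2\gamma}.$$
The integral converges because $\gamma<\nu<m+1$. Now (F3) gives (4).

Next, condition on $\mathcal F$. This fixes $S$, its enclosing cube $Q$, and the list of sampled locations. Observe an independent copy $f'$ of the field at these locations with fresh noise, and let $\mu'$ be its posterior mean. The conditional law of $f-\mu$ is the law of $f'-\mu'$.

Let $\hat f=\sum_iu_i\bar y_i$, where $\bar y_i$ averages the block of observations of $f'$ at node $z_i$. By (2) and (4),
$$\mathbb E\sup_S|f'-\hat f|\le(1+p)Cr^\nu+p\sigma r^\nu=:C_1r^\nu=:\varepsilon .$$
The process $\mu'-\hat f$ is centered and is a function of the observations. It is therefore independent of $f'-\mu'$, and Jensen's inequality gives $\mathbb E\sup_S|f'-\mu'|\le\varepsilon$.

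By (F2), $\mathbb P(\sup_S|f'-\mu'|>v)\le e^{-v^2/(4\pi\varepsilon^2)}$ for $v\ge2\varepsilon$. The integral of this bound over $v\ge w$ is at most $(2\pi\varepsilon^2/w)e^{-w^2/(4\pi\varepsilon^2)}$, and $2\pi\varepsilon^2/w\le2w$. ∎

### B. Proof of the bound on nearly optimal cubes

We first show that if many independent Gaussians lie near their maximum, then many more are likely to lie slightly lower.

**Lemma 10 (*Crowding near the maximum*).** Let $Z_1,\dots,Z_n$ be independent Gaussians with arbitrary means and variance $a^2$, and let $Z^*=\max_iZ_i$. For $\beta\ge1$ and $M>0$,
$$\mathbb P\big(\#\{i:Z_i\ge Z^*-1\}>M,\ \ \#\{i:Z_i\ge Z^*-2\}\le\beta M\big)\le2\exp\Big(-\frac{e^{-1/a^2}M}{8\beta}\Big).$$

*Proof.* We may assume $n>M$. Let $U(t)=\#\{i:Z_i\ge t\}$ and $\bar U(t)=\mathbb EU(t)$. Choose $t$ with $\bar U(t)=M/2$. The Chernoff bound gives $\mathbb P(U(t)>M)\le e^{-M/6}$.

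If the event in the lemma occurs and $U(t)\le M$, then $Z^*<t+1$. Consequently,
$$U(t+1)=0\quad\text{and}\quad U(t-1)\le\beta M.\tag{5}$$
If $\bar U(t-1)\ge2\beta M$, the Chernoff bound shows that (5) has probability at most $e^{-\beta M/4}$.

Suppose instead that $\bar U(t-1)<2\beta M$. The $\mathcal N(0,a^2)$ density satisfies $\varphi(x)^2=e^{1/a^2}\varphi(x-1)\varphi(x+1)$. By Cauchy–Schwarz,
$$\bar U(t)^2\le e^{1/a^2}\,\bar U(t-1)\,\bar U(t+1).$$
Hence $\bar U(t+1)\ge e^{-1/a^2}M/(8\beta)$. By independence, $\mathbb P(U(t+1)=0)\le e^{-\bar U(t+1)}$. In either case the stated bound follows. ∎

*Proof of Theorem 3.* Fix an integer $m$ with $2^{\nu m}\ge3$, and let $k\ge m$. Split the level-$k$ cubes into $3^d$ classes according to their integer coordinates modulo $3$. Within a class, the $\psi_Q$ have disjoint supports.

Put $Z_Q=2^{\nu k}\max_Qf$. In the representation of Lemma 1 for one class,
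$$Z_Q=2^{\nu k}\max_Qg+a\xi_Q .$$
Conditionally on $g$, Lemma 10 therefore applies to that class.

Suppose $N_k>M$ and $N_{k-m}\le2M$. Some class then has more than $M'=M/3^d$ cubes with $Z_Q\ge2^{\nu k}f^*-1$. The maximum $Z^*$ of that class lies in $[2^{\nu k}f^*-1,\,2^{\nu k}f^*]$. In particular, more than $M'$ of its cubes have $Z_Q\ge Z^*-1$.

Any cube of the class with $Z_Q\ge Z^*-2$ contains a point with $\Delta\le3\cdot2^{-\nu k}\le2^{-\nu(k-m)}$. Its ancestor at level $k-m$ is counted in $N_{k-m}$. There are thus at most $2^{dm+1}M=\beta M'$ such cubes, where $\beta=3^d2^{dm+1}$.

Lemma 10 and a union bound over the classes give
$$\mathbb P(N_k>M)\le2\cdot3^de^{-c_0M}+\mathbb P(N_{k-m}>2M).$$
For $M\ge2^{dm}$, iterate until the level is below $m$, where the last probability vanishes. This gives
$$\mathbb P(N_k>M)\le2\cdot3^d\sum_{i\ge0}e^{-c_02^iM}\le Ce^{-c_0M}.$$
Enlarging $C$ covers smaller $M$. ∎

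### C. Proof of the bound on optimal travel

**Lemma 11 (*A hidden peak*).** Let $d\ge2$, $\delta>0$ and $\mathcal U=[3/4,1]^d$. Suppose that, on an event of probability at least $\theta$, we have $\|f\|_{\mathcal X}\le\delta$ and all the points $x_t\in\mathcal U$ with $t\le T$ lie on a curve of length at most $L$. Then
$$R_T\ge\tfrac14\,T\delta\,\theta^2\exp\big(-C\delta^2(1+L)^{1/\alpha}\big).$$

*Proof.* Let $r\le1/4$ be the largest power of $1/2$ with $2\cdot12^d(1+L)r^{d-1}\le1$. Then $r^{-2\nu}\le C(1+L)^{1/\alpha}$.

Cut the curve into pieces of length at most $r$. Each piece meets at most $3^d$ dyadic cubes of side $r$, so the curve meets at most $3^d(1+L/r)\le\frac12(4r)^{-d}$ of them. This is at most half of those contained in $\mathcal U$. By averaging, there is a fixed cube $Q$ of side $r$ for which
$$E=\{\|f\|_{\mathcal X}\le\delta,\ \ x_t\notin Q\text{ for all }t\le T\}$$
has probability at least $\theta/2$.

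Let $Q'$ be the concentric cube of side $r/3$, and let $h=3\delta\psi_{Q'}$. This function is supported in $Q$, and $\|h\|_{\mathcal H}^2\le C\delta^2r^{-2\nu}$ by Lemma 1. View $E$ as a set of triples consisting of the field, the noise and the policy's random seed. Let $E+h$ be the set obtained by adding $h$ to the field. By (F1) and Cauchy–Schwarz,
$$\mathbb P(E+h)\ge\mathbb P(E)^2\exp(-\|h\|_{\mathcal H}^2).$$

For an outcome in $E$, adding $h$ changes no observation and no decision, by induction on $t$. After the addition, every sampled mean is still at most $\delta$, while the maximum is at least $2\delta$. The cumulative gap on $E+h$ is therefore at least $T\delta$. ∎

*Proof of Theorem 4.* First let $1\le q<\infty$. Put $\delta=q^{-\nu/d}$ and $L=e^{C_0+1}(1+\|D_T\|_q)$. By (F4) and Markov's inequality,
$$\mathbb P(\|f\|_{\mathcal X}\le\delta,\ D_T\le L)\ge e^{-C_0q}-e^{-(C_0+1)q}\ge\tfrac12e^{-C_0q}.$$
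Apply Lemma 11 and take logarithms. For some constant $C_3\ge1$,
$$\Lambda\le C_3q+C_3q^{-2\nu/d}(1+\|D_T\|_q)^{1/\alpha}.\tag{6}$$

Now let $q\in[1,\infty]$ and $\Lambda\ge2C_3$. Apply (6) at $q'=\min\{q,\Lambda/(2C_3)\}$. Since $2\nu\alpha/d=1-1/d$,
$$1+\|D_T\|_q\ge1+\|D_T\|_{q'}\ge\Big(\frac\Lambda{2C_3}\Big)^\alpha(q')^{1-1/d}.$$
For large $\Lambda_0$ the right side is at least $2$, so $\|D_T\|_q$ is at least half of it. ∎

### D. Proof of the performance of the sweep UCL algorithm

*Number of frames.* At most $k_*+2$ frames start from a level $k\le k_*+1$. In any other frame, $\ell_j\ge\frac\eta2\min\{k-k_*,K-k\}$. Such a frame either multiplies $k-k_*$ by at least $1+\eta/2$, or multiplies $K-k$ by at most $1-\eta/2$. Each can happen $O(\log K)$ times. This proves the first statement.

We record the bounds
$$\ell_j\le\min\{b_{j-1},\,1+\eta b_{j-1}\},\qquad 2^{h_j}\le2(Bb_{j-1})^{1/(2\nu)}.\tag{7}$$
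Put $Y_0=1$. If frame $j$ is executed, then $Y_{j-1}\le Ab_{j-1}$, and the frame treats at most $Y_{j-1}2^{d(\ell_j+h_j)}$ cubes.

*Accuracy of the credible limits.* Let $e_j=\sup_{S_{j-1}}|f-\mu_j|$ if frame $j$ is executed, and $e_j=0$ otherwise. Write $b=b_{j-1}$. The cubes treated in frame $j$ have a side $r$ with $r^\nu\le s_j/\sqrt{Bb}$. For $B\ge100C_1^2$, Lemma 2 applies to each of them with $w=w_j$. Summing over the cubes and using (7),
$$\mathbb E(e_j-w_j)^+\le Ab\,2^{d(b+1)}(Bb)^{d/(2\nu)}\,s_j\exp\Big(-\frac{Bb}{100\pi C_1^2}\Big).$$
Fix $B$ so large that this is at most $s_j2^{-2\nu b}$ for every $b\ge1$.

Define $\Gamma_j=2\sum_{i=1}^j(e_i-w_i)^+$ and $\Gamma=\Gamma_J$. The $b_i$ are strictly decreasing integers, and $s_i=s_j2^{\nu(b_i-b_j)}$. Summing a geometric series gives
$$\mathbb E\Gamma_j\le Cs_j2^{-2\nu b_j},\qquad\mathbb E\Gamma\le C2^{-\nu K}.\tag{8}$$

We claim that, after each executed frame,
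$$\Delta(x)\le4w_j+\Gamma_j\qquad\text{for all }x\in S_j.\tag{9}$$
Suppose a maximizer of $f$ on $S_{j-1}$ is discarded. Its posterior mean is then more than $2w_j$ below that of a retained point, so its true value exceeds the value at that point by less than $2e_j-2w_j$. By induction, $f^*-\max_{S_j}f\le\Gamma_j$. Moreover, every $x\in S_j$ satisfies $f(x)\ge\max_{S_{j-1}}f-2w_j-2e_j$. Hence $\Delta(x)\le\Gamma_{j-1}+2w_j+2e_j$, which gives (9).

Since $5w_j=s_j$, it follows that
$$\Gamma_j\le w_j\quad\Longrightarrow\quad S_j\subseteq\{\Delta\le s_j\}\ \text{ and }\ Y_j\le N_{k_j}.\tag{10}$$

*Regret.* Frame $j$ lasts at most
$$t_j=2pAb_{j-1}\,2^{d(\ell_j+h_j)}\,2^{2\nu(k_j+h_j)}$$
steps. With $b=b_{j-1}$, the bounds (7) and $(d+2\nu)\eta\le\nu/2$ give
$$t_js_{j-1}\le Cb^{2+d/(2\nu)}2^{\nu b/2}2^{\nu k_{j-1}}\le C2^{\nu K}b^{2+d/(2\nu)}2^{-\nu b/2}.$$
The values $b_{j-1}$ are distinct, so $\sum_jt_js_{j-1}\le C2^{\nu K}$.

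Let $\tau$ be the last executed frame. Frame $j$ samples only in $S_{j-1}$, and the final point lies in $S_\tau$. By (9),
$$\sum_{t=1}^T\Delta(x_t)\le2t_1\|f\|_{\mathcal X}+\sum_{j=2}^Jt_js_{j-1}+4Tw_\tau+T\Gamma .\tag{11}$$
Since $s_0=1$ and $\mathbb E\|f\|_{\mathcal X}<\infty$, the first two terms have expectation at most $C2^{\nu K}$.

If $\tau=j<J$, then $Y_j>Ab_j$. By (10), either $w_j<\Gamma$ or $N_{k_j}>Ab_j$. Theorem 3 and the choice of $A$ give
$$\mathbb Ew_\tau\le w_J+\mathbb E\Gamma+C\sum_js_j2^{-2\nu b_j}\le C2^{-\nu K}.\tag{12}$$
Combining (8), (11) and (12) proves the second statement.

*Travel.* Let $\hat Y_j=Y_j$ if frame $j+1$ is executed, and $\hat Y_j=0$ otherwise. For $j\ge1$, (10) gives
$$\hat Y_j\le N_{k_j}+Ab_j\mathbf 1(\Gamma_j>w_j).$$
Let $q$ be finite. Theorem 3 gives $\|N_{k_j}\|_q\le Cq$. By (8) and Markov's inequality, the second term has $L^q$ norm at most $Cb_j2^{-2\nu b_j/q}\le Cq$. On every run we also have $\hat Y_j\le\min\{2^{dk_j},A(K+1)\}$. With $\bar q=\min\{q,K\}$, we conclude that
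$$\|\hat Y_j\|_q\le C\min\{2^{dk_j},\bar q\}\qquad(j\ge0,\ 1\le q\le\infty).\tag{13}$$

Consider frame $j$, and write $k=k_{j-1}$. Assign each node to the level-$k$ ancestor of the cube for which it was computed. There are $\hat Y_{j-1}$ ancestors, each with at most $p2^{d(\ell_j+h_j)}$ nodes. One admissible route tours the centers of the ancestors and makes a closed tour of the nodes from each center. By (F5), the travel in frame $j$, including the move to its first node, is at most
$$C\hat Y_{j-1}^{1-1/d}+C\hat Y_{j-1}2^{-k}2^{(d-1)(\ell_j+h_j)}.$$

By (7), $2^{(d-1)h_j}\le CK^\alpha$. Put $\bar k=(\log_2\bar q)/d$, so that $\bar k\le k_*$. By (3) and $\eta\le1/(2d)$,
$$2^{(d-1)\ell_j}\le C2^{(k-k_*)^+/2}\le C2^{(k-\bar k)^+/2}.$$
Sum over the frames and add the final move. Using (13) and the inequalities of Minkowski and Jensen,
$$\|D_\infty\|_q\le CJ\bar q^{\,1-1/d}+CK^\alpha\Big(\sum_{0\le k\le\bar k}2^{(d-1)k}+\bar q\,2^{-\bar k}\sum_{k>\bar k}2^{-(k-\bar k)/2}\Big).$$
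Because $d\ge2$, the bracket is at most $C\bar q^{\,1-1/d}$, and $J\le C\log K\le CK^\alpha$. This proves the third statement. For $q=\infty$ we used only deterministic bounds, so that bound holds on every run. ∎

### E. Proof of bounded travel on an interval

Frame 1 and the final move each cost at most $1$. Frame $j\ge2$ begins at a point of $S_{j-2}$ and visits points of $S_{j-2}$ in monotone order. It therefore costs at most $2\operatorname{diam}S_{j-2}$.

Each frame multiplies $K-k_j$ by at most $1-\eta/2$, so only $O(1)$ indices have $k_j<3K/4$. If $k_{j-2}\ge3K/4$ and frame $j$ is executed, the new test ensures that it costs at most $2/K$. Since $J\le K$, the travel is bounded.

The regret analysis in Appendix D used the schedule only through (7), which still holds. It remains to add to (12) the contribution of the new test. Suppose this test stops the algorithm after frame $j$ and $\Gamma\le w_j$. By (10), there are points $x,y$ with $|x-y|>1/K$ and $\Delta(x),\Delta(y)\le s_j$.

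Let $m=\lceil\log_2(2K)\rceil$, and let $Q$ be a level-$m$ interval containing $x$. Then $\psi_Q(y)=0$, so
$$\Big|\max_Qf-\max_{\mathcal X\cap\{\psi_Q=0\}}f\Big|\le s_j .$$
For a fixed $Q$, apply Lemma 1 to the family $\{Q\}$ and condition on $g$. The second maximum is then fixed, and the first is Gaussian with standard deviation $a2^{-\nu m}$. The displayed event has probability at most $s_j2^{\nu m}/a$.

A union bound over $Q$ gives probability at most $CK^{1+\nu}s_j$. The addition to (12) is therefore at most
$$\sum_{j:\,k_j\ge3K/4}CK^{1+\nu}s_j^2\le CK^{1+\nu}2^{-3\nu K/2}\le C2^{-\nu K}.\qquad∎$$

### F. Proof of the bounds for transition costs and speed limits

*Upper bounds.* Take $K=\max\{2,\lceil\nu^{-1}\log_2\min\{\sqrt T,T/\kappa\}\rceil\}$. Theorem 5 gives
$$R_T\le C(\sqrt T+\kappa),\qquad\|D_\infty\|_2\le C\big(\log(T/\kappa)\big)^\alpha .$$
This bounds $V_T(\kappa)$.

To respect the speed limit, subdivide each move along its line segment and ignore the additional observations. This inserts at most $\kappa D_\infty$ steps, each with gap at most $2\|f\|_{\mathcal X}$. The remaining steps up to time $T$ are among the first $T$ steps of the original run. By Cauchy–Schwarz, the regret increases by at most $C\kappa\|D_\infty\|_2$. This bounds $W_T(\kappa)$.

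*Lower bounds.* If $R_T>\sqrt{T\kappa}=\kappa\sqrt{T/\kappa}$, both claims are immediate. We may thus assume $R_T\le Te^{-\Lambda}$ with $\Lambda=\frac12\log(T/\kappa)$. For large $C_2$, Theorem 4 with $q=1$ gives the bound on $V_T(\kappa)$.

Now let the policy obey the speed limit. Put $\mathcal U'=[1/2,1]^d$ and
$$E_0=\Big\{\|f\|_{\mathcal X}\le3,\ \ f(0)\ge1+\max_{\mathcal U'}f\Big\}.$$
Take a smooth, compactly supported $h$ with $0\le h\le2$, $h(0)=2$, and $h=0$ on $\mathcal U'$. Then $E_0$ contains $\{\|f-h\|_{\mathcal X}\le1/2\}$. By (F1) and (F4), $\theta_0=\mathbb P(E_0)$ is a positive constant.

Let $n$ count the times $t\le T$ with $x_t\in\mathcal U'$. On $E_0$ each such time has gap at least $1$. By Markov's inequality, the event $E_0\cap\{n\le2R_T/\theta_0\}$ has probability at least $\theta_0/2$.

Split these times into maximal runs of consecutive times. A run of $n'$ steps has length at most $n'/\kappa$. Suppose it meets $\mathcal U=[3/4,1]^d$ and does not start at time $1$. The preceding point lies outside $\mathcal U'$, so $n'/\kappa\ge1/4$. Hence at most $1+4n/\kappa$ runs meet $\mathcal U$. Joining them by segments gives a curve of length at most $C(1+n/\kappa)$ through all sampled points of $\mathcal U$.

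Lemma 11 with $\delta=3$ and $\theta=\theta_0/2$ now yields
$$\Lambda\le C(1+R_T/\kappa)^{1/\alpha}.$$
For large $C_2$, this gives $R_T\ge c\kappa\Lambda^\alpha$. ∎

### G. Pseudocode for the sweep UCL algorithm

```
Input: prior, noise variance, depth K
S <- [0,1]^d
for j = 1, ..., J:
    Z <- nodes of S ∩ Q, over level-(k_j + h_j) cubes Q meeting S
    for z in Z, in the order of a shortest path:
        sample z for ceil(2^(2 nu (k_j + h_j))) consecutive steps
    mu <- posterior mean
    S <- { x in S : mu(x) + w_j >= max_S mu - w_j }
    if S meets more than A b_j level-k_j cubes: break
move to a point of S and sample it for all remaining time
```
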